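# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED OPTIMAL CONTROL OF HYPERELASTIC CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type optimal control of a coercive polyconvex body in contact with a rigid half-space. Schiela and Stoecklein showed that solutions of penalized problems converge, along subsequences, to optimal solutions. Their result requires either a reachability assumption or an additional term in the energy that vanishes more slowly than the penalization error. We give a shorter proof of both versions by treating the infinite penalty parameter as an ordinary parameter value. One stability lemma then yields the existence of energy minimizers, the existence of optimal controls and the passage to the limit.

## 1. Introduction

An elastic body that is pressed against an obstacle may have several configurations of least energy. For polyconvex materials such configurations exist by the work of Ball [2], which Ciarlet and Nečas extended to contact in [6]. They are not known to satisfy the usual equilibrium equations in general [3]. Choosing the load optimally is therefore a bilevel problem without a control-to-state map.

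In [9], Lubkoll, Schiela and Weiser proved the existence of optimal loads in the absence of contact. In [11], Schiela and Stoecklein included contact and replaced the obstacle by a penalty, see also the thesis [12]. Their central result is the subsequential convergence of the regularized optimal solutions. It holds under a reachability assumption ([11], Thm. 5.3). It also holds without that assumption if the tracking term is added to the energy with a sufficiently slowly vanishing weight ([11], Thm. 5.8). Such a term is a known device for selecting among minimizers [1, 4]. For the instability of bilevel problems under approximation in finite dimensions, we refer to [10].

In this work, we give a simpler proof of both theorems and of the accompanying existence results. In [11], the contact energy and its two regularizations are treated one after the other. The passage to the limit has three stages: the limit is shown to respect the obstacle, the energies are shown to converge, and the limit is compared with a minimizer whose existence was proved beforehand.

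We need none of these stages. Once the penalty parameter may equal $\infty$, the three energies form one family, and a single chain of inequalities shows that limits of almost minimizers are minimizers. The existence theorems are the case of constant parameters. On the upper level, one identity gives the optimality of the limit, the convergence of the values and the strong convergence of the controls.

The principle behind our stability lemma is the classical one of $\Gamma$-convergence ([7], Chap. 7). The modified energy and the comparison (4.2) are due to [11]. Apart from textbook analysis, we use without proof only the weak continuity of minors, on which [11] relies as well.

Section 2 contains the setting and the stability lemma. Section 3 treats the optimal control problems, and Section 4 proves the two convergence theorems. Section 5 is not needed for them. There, for $p>3$ and under further growth and geometric conditions, we shorten the proof of the rate that [11] uses to choose the weight.

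## 2. Hyperelastic contact with a penalty parameter

### 2.1. Polyconvex materials

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Its boundary $\Gamma$ contains disjoint, relatively open parts $\Gamma_D,\Gamma_N,\Gamma_C$ of positive measure. We fix $p,s,r\in\,]1,\infty[$ with $p\ge2$ and $p^{-1}+s^{-1}\le1$. Deformations and loads belong to
$$Y=W^{1,p}(\Omega;\mathbb R^3),\qquad U=L^2(\Gamma_N;\mathbb R^3).$$
The embedding $Y\to L^2(\Omega)$ and the trace $Y\to L^2(\Gamma)$ are compact. The admissible sets without and with contact are
$$\mathcal A=\{y\in Y:\ \operatorname{Cof}\nabla y\in L^s,\ \det\nabla y\in L^r,\ \det\nabla y>0\text{ a.e.},\ y=id\text{ on }\Gamma_D\},$$
$$\mathcal A_c=\{y\in\mathcal A:\ y_3\ge0\text{ a.e. on }\Gamma_C\}.$$
We write $\mathbb M^3$ for the $3\times3$ matrices with the Frobenius norm, and $\mathbb M^3_+$ for those with positive determinant. The following assumption is in force throughout.

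**Assumption 2.1.** The stored energy function $\hat W:\Omega\times\mathbb M^3_+\to\mathbb R$ is measurable in $x$. For some $b>0$ and almost all $x$, it has the following properties.

1. $\hat W(x,M)=\mathbb W(x,M,\operatorname{Cof}M,\det M)$ with a convex function $\mathbb W(x,\cdot):\mathbb M^3\times\mathbb M^3\times\,]0,\infty[\,\to\mathbb R$.
2. $\hat W(x,M)\to\infty$ as $\det M\to0^+$.
3. $\hat W(x,M)\ge b\,(\|M\|^p+\|\operatorname{Cof}M\|^s+(\det M)^r)$.

Moreover, $id\in\mathcal A_c$ and $\int_\Omega\hat W(x,\nabla id)\,dx<\infty$.

These conditions follow from Assumption 2.1 of [11], where the control problem is posed with $p=2$. We set
$$I_{\rm strain}(y)=\int_\Omega\hat W(x,\nabla y)\,dx\quad\text{for }y\in\mathcal A,\qquad I_{\rm strain}(y)=\infty\quad\text{for }y\in Y\setminus\mathcal A,$$
and define the total energy by
$$I(y,u)=I_{\rm strain}(y)-\int_{\Gamma_N}u\cdot y\,dS.$$
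Poincaré's inequality for $y-id$ and the trace theorem give constants $c,C>0$ with
$$I(y,u)\ge c\|y\|_Y^p-C(1+\|u\|_U\|y\|_Y)\qquad\text{on }Y\times U.\tag{2.1}$$

We use the weak continuity of minors in the following form, see [2] and ([5], Thm. 7.6-1).

**Theorem 2.2** (Ball)**.** *If $y_n\rightharpoonup y$ in $Y$, $\operatorname{Cof}\nabla y_n\rightharpoonup N$ in $L^s(\Omega)$ and $\det\nabla y_n\rightharpoonup d$ in $L^r(\Omega)$, then $N=\operatorname{Cof}\nabla y$ and $d=\det\nabla y$.*

The next lemma is also classical ([5], proof of Thm. 7.7-1). We include the usual Mazur–Fatou argument, arranged so that it also gives the sign of the determinant.

**Lemma 2.3.** *If $y_n\rightharpoonup y$ in $Y$, then $I_{\rm strain}(y)\le\liminf I_{\rm strain}(y_n)$.*

*Proof.* We may assume that the numbers $I_{\rm strain}(y_n)$ are finite and converge to some $L<\infty$. Then $y=id$ on $\Gamma_D$, and $\xi_n=(\nabla y_n,\operatorname{Cof}\nabla y_n,\det\nabla y_n)$ is bounded in $L^p\times L^s\times L^r$. By reflexivity and Theorem 2.2, $\xi_n$ converges weakly to the corresponding triple $\xi$ of $y$. Mazur's lemma provides finite convex combinations $\zeta_n=\sum_{j\ge n}\lambda_{nj}\xi_j$ within distance $2^{-n}$ of $\xi$, so that $\zeta_n\to\xi$ a.e. Put
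$$w_n=\sum_{j\ge n}\lambda_{nj}\hat W(\cdot,\nabla y_j),\qquad w=\liminf w_n.$$
By Fatou's lemma, $\int_\Omega w\,dx\le L$. In particular, $w<\infty$ a.e.

Fix $x$ outside a null set and let $d_n>0$ be the last component of $\zeta_n(x)$. The indices $j$ with $\det\nabla y_j(x)\le2d_n$ have total weight at least $1/2$. Hence
$$w_n(x)\ge\tfrac12\inf\{\hat W(x,M):0<\det M\le2d_n\}.$$
As $w(x)<\infty$, Assumption 2.1(2) excludes $d_n\to0$. Thus $\det\nabla y(x)=\lim d_n>0$, and $y\in\mathcal A$. The convex function $\mathbb W(x,\cdot)$ is continuous on its open domain, so
$$\hat W(x,\nabla y(x))=\lim\mathbb W(x,\zeta_n(x))\le w(x).$$
Integration completes the proof. $\square$

### 2.2. A single family of energies

Fix $k>1$ and $y_d\in L^2(\Omega;\mathbb R^3)$. The penalty and the tracking term are
$$P(y)=\frac1k\int_{\Gamma_C}[-y_3]_+^k\,dS\in[0,\infty],\qquad T(y)=\frac12\|y-y_d\|_{L^2(\Omega)}^2.$$
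For $\theta=(\gamma,\varepsilon)\in\Theta:=\,]0,\infty]\times[0,\infty[$, and with the convention $\infty\cdot0=0$, we define
$$E_\theta(y,u)=I(y,u)+\gamma P(y)+\varepsilon T(y),$$
$$m_\theta(u)=\inf_{v\in Y}E_\theta(v,u),\qquad\mathcal S_\theta=\{(y,u):E_\theta(y,u)=m_\theta(u)\}.$$
The value $m_\theta(u)$ is finite, by (2.1) and $P(id)=0$.

For $\theta_*:=(\infty,0)$, the energy equals $I$ on $\mathcal A_c$ and $\infty$ elsewhere. Hence $(y,u)\in\mathcal S_{\theta_*}$ means precisely that $y\in\operatorname{argmin}_{v\in\mathcal A_c}I(v,u)$. For finite $\gamma$, the choice $\varepsilon=0$ gives the normal compliance energy of [11], and $\varepsilon>0$ gives its modification.

**Lemma 2.4** (Stability)**.** *Let $\theta_n\to\theta$ in $\Theta$, let $u_n$ be bounded in $U$, and let*
$$E_{\theta_n}(y_n,u_n)\le m_{\theta_n}(u_n)+\delta_n\quad\text{with }\delta_n\to0.$$
*Then a subsequence of $(y_n,u_n)$ converges weakly to an element of $\mathcal S_\theta$.*

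*Proof.* Write $\theta_n=(\gamma_n,\varepsilon_n)$ and $\theta=(\gamma,\varepsilon)$. Comparison with $id$ bounds $I(y_n,u_n)$ from above, so $y_n$ is bounded by (2.1). Along a subsequence, $(y_n,u_n)\rightharpoonup(y,u)$, and $y_n\to y$ in $L^2(\Omega)$, in $L^2(\Gamma)$ and a.e. on $\Gamma$. Hence the load term and the tracking term converge, and Fatou's lemma gives $\gamma P(y)\le\liminf\gamma_nP(y_n)$, also for $\gamma=\infty$.

For fixed $v\in Y$, we have $\gamma_nP(v)\to\gamma P(v)$ in $[0,\infty]$: either $P(v)=0$ and all terms vanish, or both factors have positive limits. Together with Lemma 2.3, this yields
$$E_\theta(y,u)\le\liminf E_{\theta_n}(y_n,u_n)\le\lim\big(E_{\theta_n}(v,u_n)+\delta_n\big)=E_\theta(v,u).$$
Since $v$ is arbitrary, $(y,u)\in\mathcal S_\theta$. $\square$

**Corollary 2.5.** *For all $\theta\in\Theta$ and $u\in U$, the functional $E_\theta(\cdot,u)$ has a minimizer.*

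*Proof.* Apply Lemma 2.4 to a minimizing sequence, with $\theta_n=\theta$ and $u_n=u$. $\square$

## 3. The optimal control problems

Given $\alpha>0$, we consider the problems
$$\min_{(y,u)\in\mathcal S_\theta}J(y,u),\qquad J(y,u)=T(y)+\frac\alpha2\|u\|_U^2.\tag{P$_\theta$}$$
The original problem is $(\mathrm P_{\theta_*})$. We write $V(\theta)=\inf_{\mathcal S_\theta}J$, which is finite by Corollary 2.5. The following proposition reduces existence and convergence to an upper bound on the cost.

**Proposition 3.1.** *Let $\theta_n\to\theta$ in $\Theta$ and $(y_n,u_n)\in\mathcal S_{\theta_n}$, and suppose that*
$$\limsup J(y_n,u_n)\le V(\theta).\tag{3.1}$$
*Then $J(y_n,u_n)\to V(\theta)$. Every subsequence has a further subsequence along which $y_n\rightharpoonup\bar y$ in $Y$ and $u_n\to\bar u$ in $U$, where $(\bar y,\bar u)$ solves $(\mathrm P_\theta)$.*

*Proof.* By (3.1), $u_n$ is bounded. From any subsequence, Lemma 2.4 extracts one with a weak limit $(\bar y,\bar u)\in\mathcal S_\theta$. Along it, $T(y_n)\to T(\bar y)$ and $(\bar u,u_n-\bar u)_U\to0$. Therefore
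$$J(y_n,u_n)-V(\theta)=\big[J(\bar y,\bar u)-V(\theta)\big]+\frac\alpha2\|u_n-\bar u\|_U^2+o(1).$$
The first two terms on the right are non-negative. By (3.1), the first vanishes and the second tends to zero, so the left side tends to zero as well. As the initial subsequence was arbitrary, the whole sequence of values converges. $\square$

**Theorem 3.2.** *For every $\theta\in\Theta$, problem $(\mathrm P_\theta)$ has an optimal solution.*

*Proof.* Apply Proposition 3.1 to a minimizing sequence, with $\theta_n=\theta$. $\square$

This contains Theorems 4.2, 4.3 and 5.6 of [11].

## 4. Convergence of regularized solutions

In this section, $\gamma_n\to\infty$ is any sequence of positive real numbers. For each of the two regularizations, only (3.1) remains to be checked.

### 4.1. Normal compliance and reachability

Following [11], we call $(y,u)\in\mathcal S_{\theta_*}$ *reachable* if every sequence of penalty parameters tending to $\infty$ has a subsequence $\gamma_j'$ for which there are $(\tilde y_j,\tilde u_j)\in\mathcal S_{(\gamma_j',0)}$ with $\tilde y_j\rightharpoonup y$ in $Y$ and $\tilde u_j\to u$ in $U$. Let $\mathcal R$ be the set of these pairs.

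**Theorem 4.1** ([11], Thm. 5.3)**.** *Assume that $\inf_{\mathcal R}J=V(\theta_*)$, and let $(y_n,u_n)$ solve $(\mathrm P_{(\gamma_n,0)})$. Then $J(y_n,u_n)\to V(\theta_*)$. Along a subsequence, $y_n\rightharpoonup\bar y$ in $Y$ and $u_n\to\bar u$ in $U$, where $(\bar y,\bar u)$ solves the original problem.*

*Proof.* Take a subsequence along which $V(\gamma_n,0)$ tends to its upper limit $\ell$. For $(y,u)\in\mathcal R$, a further subsequence gives $\ell\le\lim J(\tilde y_j,\tilde u_j)=J(y,u)$. Thus $\ell\le V(\theta_*)$, and Proposition 3.1 applies. $\square$

### 4.2. The modified energy

We denote the penalization error by
$$\Delta_\gamma(u)=m_{\theta_*}(u)-m_{(\gamma,0)}(u)=\min_{v\in\mathcal A_c}I(v,u)-\min_{v\in\mathcal A}\big(I(v,u)+\gamma P(v)\big)\ge0.$$
The main theorem requires no reachability.

**Theorem 4.2** ([11], Thm. 5.8)**.** *Let $(y_*,u_*)$ solve the original problem, and let $\varphi$ be a positive function with*
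$$\varphi(\gamma)\to0\quad\text{and}\quad\Delta_\gamma(u_*)/\varphi(\gamma)\to0\qquad\text{as }\gamma\to\infty.\tag{4.1}$$
*Let $(y_n,u_n)$ solve $(\mathrm P_{\theta_n})$ for $\theta_n=(\gamma_n,\varphi(\gamma_n))$. Then $J(y_n,u_n)\to J(y_*,u_*)$. Along a subsequence, $y_n\rightharpoonup\bar y$ in $Y$ and $u_n\to\bar u$ in $U$, where $(\bar y,\bar u)\in\mathcal A_c\times U$ solves the original problem.*

*Proof.* Let $\theta=(\gamma,\varepsilon)$ with $\varepsilon>0$, and let $\tilde y$ minimize $E_\theta(\cdot,u_*)$ (Corollary 2.5). Since $P(y_*)=0$,
$$m_{(\gamma,0)}(u_*)+\varepsilon T(\tilde y)\le E_\theta(\tilde y,u_*)\le E_\theta(y_*,u_*)=m_{\theta_*}(u_*)+\varepsilon T(y_*).\tag{4.2}$$
We divide by $\varepsilon$ and add $\frac\alpha2\|u_*\|_U^2$ to obtain
$$V(\theta)\le J(\tilde y,u_*)\le V(\theta_*)+\Delta_\gamma(u_*)/\varepsilon.$$
By (4.1), we have $\theta_n\to\theta_*$ and $\limsup V(\theta_n)\le V(\theta_*)$. Proposition 3.1 now gives all assertions. $\square$

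The proof does not use the monotonicity of $\gamma_n$ and $\varphi$, the upper bound on $k$, or the minimality of $id$ at zero load, all of which are assumed in [11].

## 5. Choice of the weight

Under further hypotheses, condition (4.1) can be met by an explicit power of $\gamma$. We follow the plan of ([11], Sect. 3), which builds on [3, 8], but replace its interpolation estimate by a lower bound on one small ball.

**Assumption 5.1.** There are constants $c_0,K>0$ and $\beta\in\,]0,1[$ such that the following hold.

1. We have $p>3$, and $Y$ embeds continuously into $C^\beta(\overline\Omega)$.
2. For $x\in\Gamma_C$ and $0<h\le1$, the set $\Gamma_C\cap B_h(x)$ has area at least $c_0h^2$.
3. For each $\eta>0$, there is $\psi_\eta\in C^1(\mathbb R^3;\mathbb R^3)$ with $|\psi_\eta-id|\le K\eta$ and $\|\nabla\psi_\eta-Id\|\le K\eta$. It satisfies $\psi_\eta=id$ on $\Gamma_D$, and $\psi_\eta(z)_3\ge0$ whenever $z_3\ge-\eta$.
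4. $\hat W$ is independent of $x$, of class $C^1$, and $\|\hat W'(M)M^T\|\le K(1+\hat W(M))$.

The second condition holds for the flat contact boundaries with a uniform cone condition considered in [11].

**Theorem 5.2** (cf. [11], Thm. 3.8)**.** *Let Assumption 5.1 hold, fix $u\in U$, and put $\rho=\beta/((k-1)\beta+2)$. There is $C>0$ such that, for all large $\gamma$, every minimizer $y$ of $E_{(\gamma,0)}(\cdot,u)$ satisfies*
$$\eta:=\sup_{\Gamma_C}[-y_3]_+\le C\gamma^{-\rho},\qquad\Delta_\gamma(u)\le m_{\theta_*}(u)-I(y,u)\le C\gamma^{-\rho}.$$

*Proof.* All constants below are independent of $\gamma$ and $y$. Comparison with $id$ and (2.1) give $\|y\|_{C^\beta}\le H$ and $I_{\rm strain}(y)+\gamma P(y)\le C$. If $\eta=0$, then $y\in\mathcal A_c$ and the claims are immediate. Otherwise, choose $x\in\Gamma_C$ with $-y_3(x)\ge\eta/2$. Within distance $(\eta/(4H))^{1/\beta}\le1$ of $x$, we have $-y_3\ge\eta/4$. Hence
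$$P(y)\ge c\,\eta^{k+2/\beta}.$$
In particular, $K\eta\le1/2$ for large $\gamma$.

Let $\|N-Id\|\le K\eta$, $M\in\mathbb M^3_+$ and $N_t=Id+t(N-Id)$ for $t\in[0,1]$. Then $F_t=N_tM\in\mathbb M^3_+$, and
$$\frac d{dt}\log\big(1+\hat W(F_t)\big)=\frac{\hat W'(F_t)F_t^T:(N-Id)N_t^{-1}}{1+\hat W(F_t)}\le2K^2\eta.$$
Thus $1+\hat W(NM)\le e^{2K^2\eta}(1+\hat W(M))$. With $N=\nabla\psi_\eta(y)$ and $M=\nabla y$, this shows that $\psi_\eta\circ y\in\mathcal A_c$ and $I(\psi_\eta\circ y,u)\le I(y,u)+C\eta$. Consequently,
$$c\gamma\,\eta^{k+2/\beta}\le\gamma P(y)+\Delta_\gamma(u)=m_{\theta_*}(u)-I(y,u)\le C\eta.$$
The outer terms give $\eta\le C\gamma^{-\rho}$, and the second claim follows. $\square$

Under Assumption 5.1, Theorem 4.2 therefore applies to $\varphi(\gamma)=\gamma^{-\sigma}$ for every $0<\sigma<\rho$.

## 6. Conclusion

The existence and convergence theorems of [11] for the control problem all follow from Lemma 2.4 and Proposition 3.1. Reachability and the slow decay of the weight enter only as two ways of verifying the upper bound (3.1). As in [11], the results concern global minimizers on both levels, and the explicit choice of the weight is restricted to $p>3$.
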